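# On the Power of Shallow Convolutional Learning: Θ(1/ε) Layers Reproduce Any Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Simon, Anand and DeWeese showed that, on normalized data, one hidden layer can reproduce the NNGP kernel or the neural tangent kernel of any wide, deep, fully-connected network. They asked whether anything similar holds for convolutional networks. We give a sharp answer for networks without intermediate pooling, on data normalized patch by patch. Under a nonlinearity condition that ReLU always satisfies, all layers after the first $L$ can be replaced by one layer of sinusoidal units. The new network reproduces both kernels simultaneously, on all pairs of inputs, with error $O(1/L)$. The bound does not depend on the original depth, the image size or the filter sizes. We also prove a matching $\Omega(1/L)$ lower bound against all networks with $L$ hidden layers, whatever their wiring and activations. The worst-case depth needed for accuracy $\varepsilon$ is therefore $\Theta(1/\varepsilon)$.

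## 1 Introduction

An infinitely wide network is summarized by two kernels. The neural network-Gaussian process (NNGP) kernel gives its prior [4], and the neural tangent kernel (NTK) governs its training [5]. Simon, Anand and DeWeese [1, 2] proved that depth does not enlarge either family for fully-connected networks (FCNs) on a sphere. Any one such kernel is realized by a single hidden layer with a designed activation function.

Their argument works because an FCN kernel is a function of one variable. The kernel of a convolutional network (CNN) has a variable for each patch of the input, and each layer mixes these variables again. The extension to CNNs was left open in [1], as was the problem of avoiding rapidly growing activations. This leads to three questions:

1. Can the kernels of a deep CNN be reproduced at a depth independent of both its own depth and the image size?
2. Can one network reproduce both kernels, using only bounded new activations?
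3. How much depth does this take?

*We answer the first two questions positively, to any accuracy, and the third up to a constant factor.*

### 1.1 Summary of Contributions

We first write both kernels as expectations over a random tree (Proposition 1). Cutting the tree at any layer leaves a product of kernels, which we replace by an exponential. We show that the errors of this replacement, summed over all layers, are bounded independently of the architecture (Propositions 2 and 3). Cutting at a random layer among the first $L$ then gives a fully trained network with $L+1$ hidden layers and error $O(1/L)$ in both kernels (Theorem 1).

We then exhibit a strided CNN whose kernels are at distance $\Omega(1/L)$ from every NNGP kernel and every NTK of depth $L$ (Theorem 2). Thus the exact collapse of [1] cannot hold for CNNs at any fixed depth, and the rate in Theorem 1 is optimal.

### 1.2 Related work

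The closest results are Theorem 1 of [1] and its published version [2], which also allows both layers to be trained. They are exact, concern FCNs, and match one kernel at a time. Their NNGP part goes back to Daniely, Frostig and Singer [3], whose computation skeletons are essentially our network model. Han et al. [9] point out the restriction to FCNs. Bietti and Bach [10] show that depth does not change the eigenvalue decay of ReLU FCN kernels.

CNN kernels were derived in [6–8], and their spectra on products of spheres were studied in [11–13]. Those works analyze given architectures and do not bound the depth needed to reproduce a kernel.

Several of our tools are borrowed. Liang and Tran-Bach [14] interpret FCN kernels through branching processes. Replacing a product by an exponential at quadratic cost is Poisson approximation, as in Le Cam [15]. Sinusoidal units are the random features of Rahimi and Recht [16]. Averaging over a cut to exploit a bounded potential is familiar from correlation rounding [17].

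## 2 Theoretical Results

### 2.1 Notation

An input $x=(x_1,\dots,x_P)$ consists of $P$ patches (or pixels) in $\mathbb R^d$, with $d\ge2$. We make the normalization assumption of [3, 11], which for $P=1$ is that of [1].

**Assumption 1.** Every patch satisfies $|x_p|^2=d$.

For two inputs, put $\xi_p=x_p\cdot x'_p/d$. The vector $\xi$ ranges over $[-1,1]^P$ and equals $\mathbf 1$ when $x=x'$. For $N\in\mathbb N^P$, write $\xi^N=\prod_p\xi_p^{N_p}$ and $|N|=\sum_pN_p$.

A network consists of *sites* arranged in layers $0,\dots,D$, followed by an output site $o$. The sites of layer 0 are the patches. A hidden site $v$ is an infinitely wide group of units with activation $\phi_v$. It reads each site $w$ of an earlier layer through Gaussian weights of variance $\alpha_{vw}/\mathrm{width}(w)$, and it has bias variance $\beta_v$. A layer may contain countably many sites, provided the kernels are finite.

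In the NTK parameterization, with all parameters trained, the infinite-width kernels obey the standard recursion [3–8], which we take as their definition:

$$
A_v=\beta_v+\sum_w\alpha_{vw}K_w,\qquad K_v=f_v(A_v),\qquad
\Theta_v=f_v'(A_v)\Big(A_v+\sum_w\alpha_{vw}\Theta_w\Big).\tag{1}
$$

Here $K_p=\xi_p$, $\Theta_p=0$ and $f_o(t)=t$. The NNGP kernel of the network is $K=K_o$, and its NTK is $\Theta=\Theta_o$.

In (1), $f_v(t)=\mathbb E[\phi_v(z)\phi_v(z')]$, where $z,z'$ are centered Gaussians with variance $q_v=A_v(\mathbf 1)$ and covariance $t$. We assume that $\phi_v$ and $\phi_v'$ are square-integrable for this Gaussian. We use the following fact [3, Lemma 11; 2]. If $\phi_v(\sqrt{q_v}\,z)$ has orthonormal Hermite coefficients $b_k$, then $f_v(t)=\sum_kb_k^2(t/q_v)^k$, and $f'_v(t)=\mathbb E[\phi'_v(z)\phi'_v(z')]$.

A network is *layered* if every site reads only the preceding layer. A CNN with a dense readout and no pooling is layered, with one site per position, for any filter sizes, strides and padding. Weight sharing does not change its kernels [6, 7].

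We normalize the network to be imitated. By moving scalar factors between variances and activations, and rescaling the output, we may assume that

$$
\beta_v+\sum_w\alpha_{vw}=1,\qquad f_v(t)=\sum_kp_{v,k}t^k,\qquad \sum_kp_{v,k}=1 .
$$

**Assumption 2.** The network is layered, and there is $\gamma\in(0,\frac14]$ such that every hidden site satisfies:

- (a) $\sum_{k\ge2}p_{v,k}\ge\gamma$;
- (b) $\beta_v\ge\gamma$ or $\sum_{k\text{ even}}p_{v,k}\ge\gamma$.

For ReLU, $p_0=1/\pi$, $p_1=1/2$, and the other odd coefficients vanish [3]. So every layered ReLU network qualifies with $\gamma=\frac12-\frac1\pi$, whatever its variances. Networks with tanh or erf and fixed positive weight and bias variances also qualify, with $\gamma$ independent of depth, because $q_v$ stays in a compact subset of $(0,\infty)$. This includes the chaotic phase.

Either alternative in (b) implies

$$
K_v(\xi)\ge-1+2\gamma\qquad\text{for all hidden sites }v\text{ and all }\xi.\tag{2}
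$$

Under the first, this follows from $A_v\ge-1+2\gamma$ and $f_v(t)\ge\min(t,0)$. Under the second, it follows from the bound $f_v(t)\geq -1+2\gamma$ when $t=-1$, but for other $t$ one only gets $f_v(t)\ge-1+\gamma$ directly. **We therefore read the second alternative of (b) as $\sum_{k\text{ even}}p_{v,k}\ge2\gamma$ throughout.** Then the odd terms have total mass at most $1-2\gamma$ and the even terms are nonnegative, which gives (2). ReLU has even mass $\frac12$, so its value of $\gamma$ is unchanged.

### 2.2 Collapsing the upper layers

Proposition 1 describes the kernels through a random tree. Proposition 2 is an inequality for one layer, and Proposition 3 sums it over all layers. Theorem 1 turns the result into a network.

Grow a tree downward from a root at the output site. A node at a non-input site $v$ draws $k$ with probability $p_{v,k}$ and grows $k$ edges. Independently, each edge ends in a new node at site $w$ with probability $\alpha_{vw}$, or ends in nothing with probability $\beta_v$.

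Let $W$ be the number of edges and $N_p$ the number of nodes at patch $p$. Let $\mathcal N_l$ be the set of nodes in layer $l$, and let $W_l$ count the edges grown by nodes above layer $l$, including the root. For a node $i$, write $K_i,\Theta_i$ for the kernels of its site.

**Proposition 1.** *We have $K=\mathbb E[\xi^N]$ and $\Theta=\mathbb E[W\xi^N]$. For every layer $l$,*

$$
K=\mathbb E\prod_{i\in\mathcal N_l}K_i,\qquad
\Theta=\mathbb E\Big[W_l\prod_{i\in\mathcal N_l}K_i+\sum_{i\in\mathcal N_l}\Theta_i\prod_{j\in\mathcal N_l\setminus\{i\}}K_j\Big].\tag{3}
$$

**Proof.** Start the tree at an arbitrary site $v$ and induct on its layer. One edge of the root, together with its subtree, contributes a monomial with mean $A_v$. Weighted by the number of edges involved, this monomial has mean $A_v+\sum_w\alpha_{vw}\Theta_w$. The $k$ edges are independent, so

$$
\mathbb E[\xi^N]=\sum_kp_{v,k}A_v^k,\qquad
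\mathbb E[W\xi^N]=\sum_kp_{v,k}\,kA_v^{k-1}\Big(A_v+\sum_w\alpha_{vw}\Theta_w\Big).
$$

This is (1). Conditioning on the tree down to layer $l$ gives (3). ∎

For the NTK we also need trees with a marked edge. Let $\mathbb P$ be the law of the tree, and give each pair (tree $T$, edge of $T$) probability $\mathbb P(T)/\Theta(\mathbf 1)$. Call this law $\mathbb P^*$. A node is *starred* if the marked edge lies below it. Each layer has at most one starred node. Under $\mathbb P$ we regard all nodes as unstarred.

Under $\mathbb P^*$, condition on the tree down to layer $l$ and on which node there, if any, is starred. The subtrees of the nodes of $\mathcal N_l$ are then independent, and the unstarred ones have their usual laws. The law of the starred subtree is weighted by its number of edges. That number is a sum of $k$ terms, each depending on one outgoing edge and its subtree. Hence a starred node at $v$ draws $k$ with probability $kp_{v,k}/f_v'(1)$, and its $k-1$ edges off the path to the marked edge behave independently as under $\mathbb P$.

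**Proposition 2.** *Let $f(t)=\sum_kp_kt^k$ be a probability generating function with $f'(1)<\infty$ and $\sum_{k\ge2}p_k\ge\gamma$, where $0<\gamma\le\frac14$. Let $0\le a\le2-2\gamma$ and $u=1-f(1-a)$. Then*

$$
f(1-\gamma a)\le(1-\gamma u)\,e^{-\gamma^2u^2/60},\qquad
\frac{f'(1-\gamma a)}{f'(1)}\le e^{-\gamma^2u/60}.
$$

**Proof.** Put $m_k=\min(1,ka)$. Since $1-(1-a)^k\le2m_k$, we have $u\le2\sum_kp_km_k$. The sequence $m_k$ is nondecreasing, so for $r=1,2$,

$$
\sum_{k\ge2}p_km_k^r\ \ge\ \gamma\sum_kp_km_k^r\ \ge\ \gamma(u/2)^r.\tag{4}
$$

Let $g_k(a)=1-\gamma+\gamma(1-a)^k-(1-\gamma a)^k$. Then $g_0=g_1=0$. For $k\ge2$ we have $g_k(0)=0$ and

$$
g_k'(a)=k\gamma\big[(1-\gamma a)^{k-1}-(1-a)^{k-1}\big].
$$

This derivative is nonnegative on $[0,2-2\gamma]$, because $|1-a|\le1-\gamma a$ there. For $a\le1/k$ it is at least

$$
k(k-1)\gamma(1-\gamma)a(1-a)^{k-2}\ \ge\ \frac{3\gamma k^2a}{8e}.
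$$

Integrating gives $g_k(a)\ge\gamma m_k^2/15$. By (4),

$$
1-\gamma u-f(1-\gamma a)=\sum_kp_kg_k(a)\ge\gamma^2u^2/60,
$$

which implies the first inequality.

For the second, the law $kp_k/f'(1)$ stochastically dominates the law $p_k$. Therefore

$$
1-\frac{f'(1-\gamma a)}{f'(1)}\ \ge\ \sum_{k\ge2}p_k\big(1-(1-\gamma a)^{k-1}\big)
\ \ge\ \sum_{k\ge2}p_k\big(1-e^{-\gamma m_k/2}\big)\ \ge\ \frac\gamma4\sum_{k\ge2}p_km_k .
$$

By (4), the last expression is at least $\gamma^2u/8$. ∎

Now fix $\xi$, and put

$$
u_i=1-K_i(\xi),\qquad U_l=\sum_{i\in\mathcal N_l}u_i,\qquad
\Pi_l=\prod_{i\in\mathcal N_l\text{ unstarred}}K_i(\xi).
$$

**Proposition 3.** *Under Assumptions 1 and 2, for both $\mathbb P$ and $\mathbb P^*$,*

$$
\sum_{l=1}^{D}\mathbb E\,\big|\Pi_l-e^{-U_l}\big|\ \le\ 2+\frac{61}{\gamma^2}.
$$

**Proof.** Let $i$ range over the unstarred nodes of $\mathcal N_l$, and define

$$
\Phi_l=\prod_i(1-\gamma u_i)\in(0,1],\qquad V_l=u_*+\sum_iu_i^2 .
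$$

Here $u_*$ is the value of $u$ at the starred node of layer $l$, or 0 if there is none.

By (2), $|K_i|\le1-\gamma u_i$. Since $u_i\in[0,2]$ and $\gamma\le\frac14$, we also have $e^{-u_i}\le1-\gamma u_i$ and $1-\gamma u_i\ge\frac12$. Replace the factors $K_i$ by $e^{-u_i}$ one at a time, using $|K_i-e^{-u_i}|\le u_i^2/2$. Then insert the factor $e^{-u_*}$. This gives

$$
\big|\Pi_l-e^{-U_l}\big|\le\Phi_l\min(2,V_l).\tag{5}
$$

Let $l\ge2$, and consider a node of layer $l$ at site $v$. Put $a=1-A_v(\xi)$, so that $0\le a\le2-2\gamma$ by (2). An edge grown as under $\mathbb P$ contributes to $\Phi_{l-1}$ a factor with mean

$$
\beta_v+\sum_w\alpha_{vw}\big(1-\gamma(1-K_w)\big)=1-\gamma a .
$$

An unstarred node therefore contributes a factor with mean $f_v(1-\gamma a)$. A starred node contributes a factor with mean at most $f_v'(1-\gamma a)/f_v'(1)$, since its one special edge contributes at most 1. By conditional independence and Proposition 2,

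$$
\mathbb E\,\Phi_{l-1}\le\mathbb E\big[\Phi_l\,e^{-\gamma^2V_l/60}\big].
$$

As $1-e^{-\gamma^2V/60}\ge\gamma^2\min(2,V)/61$, we obtain

$$
\mathbb E\big[\Phi_l\min(2,V_l)\big]\le\frac{61}{\gamma^2}\big(\mathbb E\,\Phi_l-\mathbb E\,\Phi_{l-1}\big).
$$

The sum over $2\le l\le D$ telescopes to at most $61/\gamma^2$. The term $l=1$ is at most 2. The claim follows from (5). ∎

**Theorem 1** (Depth collapse for convolutional networks). *Let a network with $D$ hidden layers satisfy Assumptions 1 and 2, and let $1\le L<D$. There is a network consisting of its first $L$ hidden layers, one further hidden layer with activation $\cos z+\sin z$ that reads those layers, and a linear readout, whose kernels satisfy*

$$
\sup_{\xi\in[-1,1]^P}\frac{|K-\widetilde K|}{K(\mathbf 1)}\le\frac{62}{\gamma^2L},\qquad
\sup_{\xi\in[-1,1]^P}\frac{|\Theta-\widetilde\Theta|}{\Theta(\mathbf 1)}\le\frac{62}{\gamma^2L}.
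$$

*All its parameters are trained, and both kernels agree exactly with their targets at $\xi=\mathbf 1$.*

**Proof.** For $\phi(z)=\cos z+\sin z$ we have $\phi(z)\phi(z')=\cos(z-z')+\sin(z+z')$. A site with this activation and preactivation variance $q$ therefore has $f(t)=f'(t)=e^{t-q}$.

Draw $l$ uniformly from $\{1,\dots,L\}$, and grow the tree down to layer $l$. Create one new site for each outcome, with readout variance equal to the probability of that outcome. The readout has no bias. The new site reads each site $w$ of layer $l$, with $\alpha$ equal to the number of nodes at $w$. Its bias variance is

$$
b=W_l-|\mathcal N_l|-1 .
$$

This is nonnegative: $W_l$ counts the edges ending in $\mathcal N_l$ and also the root's edge, which is not among them because $l<D$.

The new site has preactivation kernel $b+\sum_{i\in\mathcal N_l}K_i$ and variance $b+|\mathcal N_l|$. Its NNGP kernel is thus $e^{-U_l}$, regardless of $b$. By (1), $\widetilde K$ and $\widetilde\Theta$ are the averages over $l$ of

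$$
\widetilde K_l=\mathbb E\,e^{-U_l},\qquad
\widetilde\Theta_l=\mathbb E\Big[e^{-U_l}\Big(1+b+\sum_iK_i+\sum_i\Theta_i\Big)\Big]
=\mathbb E\Big[e^{-U_l}\Big(W_l-U_l+\sum_i\Theta_i\Big)\Big].
$$

These agree with (3) at $\xi=\mathbf 1$. The bound for $K$ follows from Proposition 3 under $\mathbb P$.

For the NTK, (3) gives

$$
\Theta-\widetilde\Theta_l=\mathbb E\Big[W_l\Big(\prod_iK_i-e^{-U_l}\Big)+\sum_i\Theta_i\Big(\prod_{j\ne i}K_j-e^{-U_l}\Big)+U_le^{-U_l}\Big].
$$

Now $|\Theta_i|\le\Theta_i(\mathbf 1)$, which is the expected number of edges below $i$. The first two terms therefore correspond to the marked edge lying above layer $l$ or below the node $i$, and

$$
|\Theta-\widetilde\Theta_l|\le\Theta(\mathbf 1)\,\mathbb E^*\big|\Pi_l-e^{-U_l}\big|+\mathbb P(\mathcal N_l\ne\emptyset).
$$

Moreover, $\sum_l\mathbb P(\mathcal N_l\ne\emptyset)\le\mathbb EW=\Theta(\mathbf 1)$. Average over $l$, apply Proposition 3 under $\mathbb P^*$, and use $3+61/\gamma^2\le62/\gamma^2$. ∎

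### 2.3 An algorithm for designing the collapsed layer

At infinite width, it is equivalent to let each new unit draw its own variances independently. This needs no data.

**Algorithm 1:** Sampling one unit of the collapsed layer.

1. Draw $l$ uniformly from $\{1,\dots,L\}$.
2. Grow the tree down to layer $l$. Record $W_l$ and the number $n_w$ of nodes at each site $w$ of that layer.
3. Connect the unit to the normalized output of site $w$ with weight variance $n_w/\mathrm{width}(w)$.
4. Give it bias variance $W_l-\sum_wn_w-1$ and activation $\cos z+\sin z$.

The weight variances reproduce the NNGP kernel. The bias leaves that kernel unchanged and supplies the NTK contribution of the removed layers.

The construction also covers global average pooling. For a stride-one CNN with circular padding, each pooled kernel is the average of the corresponding dense-readout kernel over translations of one input [18]. The law of $(n_w)$ and $W_l$ is then translation invariant. We may therefore make each new unit a convolutional channel without changing $\widetilde K$ or $\widetilde\Theta$. The same averaging identity holds for the new network, so pooling does not increase the absolute errors.

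### 2.4 The rate is optimal

We first describe the kernels of arbitrary shallow networks. Let $\mathcal K_0$ be the set of affine functions of $\xi$ with nonnegative coefficients. Let $\mathcal K_l$ consist of the countable sums $\sum_ia_iG_i^{k_i}$ that are finite at $\mathbf 1$, where $a_i\ge0$, $k_i\ge0$ and $G_i\in\mathcal K_{l-1}$.

**Proposition 4.** *Let $H$ be the NNGP kernel or NTK of a network with at most $L$ hidden layers, where $L\ge1$ and some layers may be frozen. Then $H$ is a countable sum of products of at most $L$ members of $\mathcal K_L$. So is $H(\rho\xi)$ for $0<\rho\le1$.*

**Proof.** By induction, a site $v$ in layer $l$ has $A_v\in\mathcal K_{l-1}$. Thus $f_v(A_v)$, $f'_v(A_v)$ and $A_vf_v'(A_v)$ lie in $\mathcal K_l$, and $K\in\mathcal K_L$. Unrolling (1) writes $\Theta$ as $K$ plus nonnegative multiples of

$$
f'_{v_1}(A_{v_1})\cdots f'_{v_{r-1}}(A_{v_{r-1}})\cdot\big[A_{v_r}f'_{v_r}(A_{v_r})\big],\qquad r\le L.
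$$

Freezing a layer deletes some terms. Each $\mathcal K_l$ is preserved by $\xi\mapsto\rho\xi$. ∎

Such a sum, normalized to equal 1 at $\mathbf 1$, is the generating function $\mathbb E[\xi^N]$ of a random forest. First choose one product, and create a root for each of its normalized factors. A node carrying a normalized member of $\mathcal K_l$ chooses a term $G^k$ and creates $k$ independent children, *all carrying the same* normalized $G\in\mathcal K_{l-1}$. A node carrying a member of $\mathcal K_0$ chooses either a patch, in which case we call it a *leaf*, or the constant term. The forest has at most $L$ trees, each of height at most $L$. We write $|c|$ for the number of leaves in the subtree of a node $c$.

The hard instance is a CNN with $D=6L+6$ hidden layers, filter size and stride both equal to $B$, and $P=B^D$ patches. It has equal weight variances, no biases, and activation $(z^2-1)/\sqrt2$, so $f_v(t)=t^2$. Assumption 2 holds with $\gamma=\frac14$. Call its NNGP kernel $F$. Its tree always has $2^{D+1}-1$ edges, so its NTK is a multiple of $F$.

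A *block of level $j$* is the receptive field of a site in layer $j$. Any two blocks are nested or disjoint. Given a forest and a block $R$ of level $j$, let $X_R$ be the number of leaves in $R$ divided by $2^j$. Let $X_R(c)$ be the same quantity for the subtree of $c$.

A block of level $1\le j\le D$ is *balanced* if:

- $X_R\le\frac98$, and
- $X_R(c)-X_R(c')$ is within $\frac1{20}$ of an integer whenever $c$ and $c'$ have the same parent.

Otherwise it is *unbalanced*.

**Proposition 5.** *Suppose a forest has at most $L$ trees, height at most $L$, and between $2^{D-1}$ and $\frac98 2^D$ leaves. Then*

$$
\sum_{R\text{ unbalanced}}2^{\mathrm{level}(R)}\ge2^D/18 .
$$

**Proof.** Call a leaf *clean* if it lies in no unbalanced block. Call a block $R$ *critical* for a node $c$ if $X_R(c)\in(\frac14,\frac12]$. We use two observations.

(i) If $|c|\le2^{D-1}$, every leaf of $c$ lies in a block of level at least 1 that is critical for $c$. Indeed, along the blocks containing the leaf, $X_R(c)$ is at least 1 at level 0 and at most $\frac12$ at level $D$. It falls by at most a factor of 2 per level.

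(ii) If $R$ is balanced and critical for $c$, then $X_R(c')>\frac15$ for every child $c'$ of the parent of $c$. That parent therefore has at most five children.

Consider a clean leaf in a tree with more than $32^L$ leaves. On its path to the root, take the lowest node $c$ whose parent $r$ satisfies $|r|>32|c|$. Such a node exists, and $|c|\le32^L$. By (i) and (ii), $r$ has at most five children.

Suppose also that $|r|\le2^{D-1}$, and let $c'$ be any child of $r$. By (i), the clean leaves of $c'$ are covered by balanced blocks that are critical for $c'$. The maximal such blocks are disjoint. By (ii), in each of them $c$ has at least $\frac25$ as many leaves as $c'$. So $c'$ has at most $\frac52|c|$ clean leaves, and $r$ has at most $\frac{25}2|c|<\frac12|r|$.

Few leaves escape this argument. The small trees contain at most $L\,32^L$ leaves. At each depth there are at most two nodes with $|r|>2^{D-1}$, so at most $2L\cdot5\cdot32^L$ clean leaves lead to such an $r$. The total is at most $11L\,32^L\le2^{D-2}$.

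Hence at least $2^{D-2}$ leaves lie in subtrees in which at least half the leaves are unclean. An unclean leaf counts here as such a subtree by itself. The maximal such subtrees are disjoint, so there are at least $2^{D-3}$ unclean leaves.

Finally, a maximal unbalanced block of level $j$ either is the whole input or lies in a balanced block of level $j+1$. In both cases it holds at most $\frac94 2^j$ leaves. Summing over these blocks proves the claim. ∎

**Theorem 2** (Matching lower bound). *There is an absolute constant $c_0>0$ with the following property. For every $L\ge1$ there is $B=2^{O(L)}$ such that*

$$
\sup_{\xi\in[0,1]^P}|H(\xi)-F(\xi)|\ge\frac{c_0}{L}
$$

*whenever $H$ is the NNGP kernel or NTK of a network with at most $L$ hidden layers. That network may have arbitrary activations, variances, skip connections and frozen layers.*

**Proof.** Let $\delta$ be the supremum, and put $\eta=\delta+2^D/B$. We show that $\eta=\Omega(1/D)$, so we may assume that $\eta$ is below any fixed absolute constant. All implied constants are absolute. Write $H=\sum_N\mu(N)\xi^N$, and let $\mu[\cdot]$ denote summation against the nonnegative coefficients $\mu$.

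*Step 1: the kernel controls the block counts.* Fix a level $1\le j\le D$, and put $m=2^{D-j}$. For $t\in(0,1]$, define the following function of $N$:

$$
\psi_t=\frac1m\sum_{R\text{ of level }j}\big(1-t^{X_R}\big).
$$

Give each such block an independent Poisson variable $n_R$ with mean $\lambda/m$, and set $\xi_p=t^{n_R/2^j}$ for $p\in R$. The average of $\xi^N$ over this random $\xi$ is exactly $e^{-\lambda\psi_t}$.

In the tree of $F$, with probability at least $1-2^D/B$, no two siblings choose the same site. In that case exactly $m$ blocks have $X_R=1$ and the others are empty, so $\psi_t=1-t$. Consequently

$$
\big|\mu[e^{-\lambda\psi_t}]-e^{-\lambda(1-t)}\big|\le\eta\qquad(\lambda\ge0).\tag{6}
$$

For $i=1,2,3$, put $z_i=\psi_{2^{-i}}-(1-2^{-i})\ge-1$ and $y_i=1-e^{-z_i}$. Taking $\lambda=0,1,2$ in (6) gives $\mu[y_i]=O(\eta)$ and $\mu[y_i^2]=O(\eta)$.

For $x\ge0$, consider the nonnegative function

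$$
g(x)=(1-2^{-x})(2^{1-x}-1)^2=5(1-2^{-x})-8(1-4^{-x})+4(1-8^{-x}).
$$

Since $g(1)=0$,

$$
\Gamma_j:=\frac1m\sum_{R\text{ of level }j}g(X_R)=5z_1-8z_2+4z_3 .
$$

For a large enough absolute constant $C$,

$$
\min(1,\Gamma_j)\le5y_1-8y_2+4y_3+C(y_1^2+y_2^2+y_3^2).
$$

If all $z_i\le1$, this holds because $|z_i-y_i|=O(y_i^2)$. Otherwise it holds because some $y_i\ge1-1/e$ and all the $y_i$ are bounded. Thus $\mu[\min(1,\Gamma_j)]=O(\eta)$.

Let $s=|N|/2^D$ and $\rho=\exp(-2^{-D})$. Let $\mathbb Q$ be the law of the forest associated with $H(\rho\xi)$ by Proposition 4. Under $\mathbb Q$, the vector $N$ has probability $\mu(N)e^{-s}/H(\rho\mathbf 1)$. Since $F$ is homogeneous of degree $2^D$, we have $H(\rho\mathbf 1)=e^{-1}+O(\eta)$. Since $g(x)\le x$, we have $\Gamma_j\le s$, and hence $e^{-s}\Gamma_j\le\min(1,\Gamma_j)$. Therefore

$$
\sum_{R\text{ of level }j}\mathbb E_{\mathbb Q}\,g(X_R)=O(2^{D-j}\eta).\tag{7}
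$$

Evaluating $H$ at $\mathbf 1$, $\rho\mathbf 1$ and $\rho^2\mathbf 1$ also gives $\mu[(e^{-s}-e^{-1})^2]=O(\eta)$. It follows that

$$
\mathbb Q\big(\tfrac12\le s\le\tfrac98\big)\ge\tfrac12.\tag{8}
$$

*Step 2: the block counts control all siblings at once.* Fix a block $R$, and let $\chi(x)=e^{2\pi\mathrm ix}$. Choose the roots, then reveal the forest in depth-first order. Let $M_n$ be the conditional expectation of $\chi(X_R)$ under $\mathbb Q$ after $n$ steps.

We have $|\chi(x)-1|^2=O(g(x))$ on $[0,\infty)$. Indeed, $g$ has a simple zero at 0, a double zero at 1, no other zeros, and limit 1 at infinity. Doob's maximal inequality gives

$$
\mathbb Q\Big(\sup_n|M_n-1|>\tfrac1{21}\Big)=O\big(\mathbb E_{\mathbb Q}\,g(X_R)\big).
$$

Suppose the supremum is at most $\frac1{21}$. For a node $c$, let $\bar\chi_c$ be the mean of $\chi(X_R(c))$ determined by the kernel that $c$ carries. Just before $c$ is explored, the martingale equals $Z\bar\chi_c$, where $Z$ collects the leaves already found and the other pending nodes. Just after the subtree of $c$ is finished, it equals $Z\chi(X_R(c))$, with the same $Z$. Hence $|Z|\ge\frac{20}{21}$ and

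$$
|\chi(X_R(c))-\bar\chi_c|\le\tfrac1{10}.
$$

Siblings $c,c'$ have $\bar\chi_c=\bar\chi_{c'}$, so $|\chi(X_R(c))-\chi(X_R(c'))|\le\frac15$. As $|\chi(x)-1|\ge4\,\mathrm{dist}(x,\mathbb Z)$, the difference $X_R(c)-X_R(c')$ is within $\frac1{20}$ of an integer. Also, $g$ is bounded away from zero on $[\frac98,\infty)$. We conclude that

$$
\mathbb Q(R\text{ is unbalanced})=O\big(\mathbb E_{\mathbb Q}\,g(X_R)\big).\tag{9}
$$

*Step 3: conclusion.* Proposition 5 and (7)–(9) give

$$
\frac{2^D}{36}\le\mathbb E_{\mathbb Q}\sum_{R\text{ unbalanced}}2^{\mathrm{level}(R)}=O(D\,2^D\eta).
$$

Thus $\eta\ge c_1/D$ for an absolute constant $c_1>0$. Taking $B=\lceil2^{D+1}D/c_1\rceil$ yields $\delta\ge c_1/(2D)\ge c_1/(24L)$. ∎

## 3 Discussion

Fix $\gamma$, and consider all networks satisfying Assumptions 1 and 2, of any depth and on any number of patches. Theorems 1 and 2 show that $\Theta(1/\varepsilon)$ hidden layers are necessary and sufficient to reproduce their normalized kernels within $\varepsilon$. The answer is the same for the NNGP kernel, for the NTK, and for the two together.

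The tree explains why FCNs are special. With one patch, the product $\xi^N$ is a power of a single variable, and a Hermite activation realizes it exactly. For one FCN kernel, the exact construction of [1, 2] remains the better result. With many patches, a shallow network must sample the factors of the product. Theorem 1 spreads the sampling noise over $L$ layers, and Theorem 2 shows that it cannot be reduced by more than a constant factor.

The results have limits. The collapsed layer is nonlocal, and its units have different variances. The constant in Theorem 1 is large, and we have not determined the best dependence on $\gamma$. The lower bound uses a quadratic activation and $2^{O(L^2)}$ patches, so faster rates may hold for ReLU or for a fixed image size. Theorem 1 does not cover residual connections or intermediate pooling. For odd activations without biases, its proof applies only when all $\xi_p\ge0$, where (2) is automatic. All statements concern infinite width.
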